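# Sharp Limits of Null-Tail Reconstruction for Large-Scale Multiple Testing under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation can move the false discovery proportion (FDP) of a single experiment far from its nominal level. Empirical null methods try to measure this effect by reconstructing the null tail from the bulk of the test statistics. We determine how far into the tail this can be done. The null statistics are jointly Gaussian, with unknown loadings on any number of factors that explain at most a fraction $\rho$ of each variance. This covers every correlation matrix with smallest eigenvalue at least $1-\rho$. The nonnull statistics are arbitrary, except that they avoid a half-line, avoid a bounded interval, or are sparse. In each case we find an explicit horizon. The FDP of the Benjamini–Hochberg procedure can be estimated consistently when its threshold lies inside the horizon, and no estimator is uniformly consistent beyond it. A second transition occurs in the number of factors. For the half-line and sparse cases, the horizon is present with many more than $\log n$ factors and disappears with many fewer. As a consequence, we recover the pooled oracle at vanishing thresholds whenever enough nulls are weakly loaded.

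## 1 Introduction

With correlated test statistics, the FDP of the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) can vary widely between experiments even when its mean is controlled. Efron (2007a) observed that the same correlation distorts the center of the histogram, and proposed predicting the number of nulls in the tail from the central counts. The proposal rests on the *zero assumption* that the center contains only nulls (Efron, 2007b). It needs just one vector of statistics, whereas the factor approximation of Fan, Han and Gu (2012) needs the correlation matrix.

Later work made the fitted null more flexible. Schwartzman (2010) expanded the realized null in Hermite polynomials, and Azriel and Schwartzman (2015) described it as a Gaussian mixture. Sun and Stephens (2018) fitted the expansion, and Sun (2026) found empirically that the fit tracks the FDP of BH. The closest theoretical work is that of Kim, Kim and Park (2026), who reconstruct the right tail from the lower part of the sample. For a fixed number of factors and a BH threshold bounded away from zero, they prove consistency and recovery of the pooled oracle. They leave open vanishing thresholds, uncertainty bounds for the reconstructed tail, and contamination of both tails.

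Information limits are available when the null is Gaussian with two unknown parameters (Roquain and Verzelen, 2022; Kotekal and Gao, 2024). A null shaped by unknown correlation has no such finite description. We ask the question that underlies Efron's proposal: down to what $p$-value does the bulk of the data determine the realized number of false discoveries?

The answer is a sharp threshold, which we call the *horizon*. For $n$ tests whose null correlation matrix has smallest eigenvalue at least $1-\rho$, it is as follows, up to a factor $1+o(1)$ in the exponent.

| Assumption on the nonnulls | Horizon on the $p$-value scale |
|---|---|
| None in a half-line $(-\infty,b]$ | $n^{-\gamma_*}$, with $\gamma_*$ given by (9) |
| None in an interval $[-b,b]$ | $n^{-(1-\rho)/(\rho\log\log n)}$ |
| Fraction at most $n^{-\beta}$, $\beta\le1/2$ | $n^{-\beta\sqrt{1-\rho}/(\rho\operatorname{artanh}\sqrt{1-\rho})}$ |

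We also show that the obstruction requires about $\log n$ factors ($\log n/\log\log n$ in the second row). It is therefore invisible in fixed-dimensional factor models.

The positive results use potential theory, as is usual in stable extrapolation (Demanet and Townsend, 2019; Batenkov, Demanet and Mhaskar, 2019). Related estimation problems for Gaussian mixtures with independent observations are studied by Tai and Aragam (2023) and Jung and Gao (2026). The impossibility result needs more than two indistinguishable mixtures, for two reasons. The correlation matrix is fixed before the factors are drawn, so the realized null cannot be prescribed. Also, the two null tails must differ by a constant multiple of the standard normal tail, so even logarithmic losses are too large. We handle both with a cascade of subpopulations whose squared loadings double from one level to the next. Its alternation of cancellation and diffusion is similar in spirit to the control scheme of Lebeau and Robbiano (1995).

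Section 2 gives the model, Section 3 the estimator, and Section 4 the theorems. Section 5 evaluates the horizons, and Section 6 discusses their scope. All proofs are in the supplementary note.

## 2 Model Setup

We observe $Z_1,\ldots,Z_n$ and reject for large values. Write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $\bar\Phi$ for the standard normal upper tail.

### 2.1 Null statistics and the pooled null

Fix $\rho\in(0,1)$ and put $\kappa=\rho/(1-\rho)$. For $i$ in an unknown deterministic set $\mathcal H_0$,
$$
Z_i=\ell_i^{\mathsf T}U+\varepsilon_i,\qquad U\sim N_d(0,I_d),\qquad \|\ell_i\|^2\le\rho. \tag{1}
$$
The loadings are deterministic and unknown. The residual vector is centered Gaussian and independent of $U$, with $\operatorname{Var}\varepsilon_i=1-\|\ell_i\|^2$ and
$$
\frac1{n^2}\sum_{i,j\in\mathcal H_0}|\operatorname{Corr}(\varepsilon_i,\varepsilon_j)|\le\frac2N. \tag{2}
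$$
The integer $N\le n$ is an effective sample size. We put $L=\log N$ and take limits as $N\to\infty$.

Every null correlation matrix with smallest eigenvalue at least $1-\rho$ is covered, with $d=N=n$: subtract $(1-\rho)I$ and factor the remainder. The null model of Kim, Kim and Park (2026) has $d$ fixed and $N$ of the order of a power of $n$.

The pooled conditional null density, multiplied by the null proportion, is
$$
f(x)=\frac1n\sum_{i\in\mathcal H_0}\phi_{1-\|\ell_i\|^2}(x-\ell_i^{\mathsf T}U). \tag{3}
$$

### 2.2 Nonnull statistics and the target

The nonnull statistics may have any distribution and may depend on each other, on the nulls, and on $U$. We impose one of three restrictions, with $b$ or $\beta$ fixed.

- **Case H (half-line center).** No nonnull statistic lies in $\mathcal C=(-\infty,b]$.
- **Case B (bounded center).** No nonnull statistic lies in $\mathcal C=[-b,b]$, where $b>0$.
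- **Case S (sparsity).** There are at most $nN^{-\beta}$ nonnulls, where $0<\beta\le1/2$. Here we set $\mathcal C=\mathbb R$.

Let $\mathcal P$ denote the resulting class of models. Define the counts
$$
V(t)=\#\{i\in\mathcal H_0:Z_i\ge t\},\qquad R(t)=\#\{i:Z_i\ge t\}.
$$
Fix $\alpha\in(0,1)$. Applied to the $p$-values $\bar\Phi(Z_i)$, BH makes $R_\alpha$ rejections. They are the $Z_i\ge\hat t$, where $\bar\Phi(\hat t)=\alpha R_\alpha/n$. When $R_\alpha>0$,
$$
\mathrm{FDP}=\frac{V(\hat t)}{R_\alpha}=\alpha\,\frac{V(\hat t)}{n\bar\Phi(\hat t)}. \tag{4}
$$
Estimating the FDP thus means estimating the realized inflation of the null tail.

## 3 Proposed Estimator

### 3.1 Motivation

For $0<r<1$, factoring a bivariate normal density in two ways gives
$$
\frac{\phi_{1-r}(x-rX)}{\phi(x)}=\frac{\phi_{1/r-1}(x-X)}{\phi_{1/r}(X)}. \tag{5}
$$
Hence $f/\phi$ is a superposition of Gaussian bumps of variance at least $1/\kappa$. It is an entire function whose growth away from the real axis is limited by $\kappa$, so accuracy on one part of the axis propagates a definite distance. Any fit that respects this growth and matches the reliable counts turns out to reach the horizon.

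### 3.2 Reconstruction by window matching

The following table defines a scale $\lambda$, a window length $\delta$, a set $\Gamma$ of window endpoints, and a function $m$. The quantity $e^{-m(x)}$ is the relative precision of the counts near $x$.

| Case | $\lambda$ | $\delta$ | $\Gamma$ | $m(x)$ |
|---|---|---|---|---|
| H | $L$ | $1$ | $[b-\sqrt{2L},\,b]$ | $L/2-x^2/4$ |
| B | $L/\log L$ | $b$ | $[0,b]$ | $L/2-x^2/4$ |
| S | $L$ | $1$ | $[-\sqrt{2L},\sqrt{2L}]$ | $\beta L-x^2/2$ |

Consider all functions of the form (3) with at most $n$ terms, loadings satisfying (1), and a factor value of squared norm at most $2d+\sqrt L$. Let $\hat f$ be any such function for which
$$
\hat f(x)\le L(1+x^2)\phi(x)\qquad(x\in\mathbb R), \tag{6}
$$
$$
\left|\int_{x-\delta}^x\hat f-\frac{\#\{i:x-\delta<Z_i\le x\}}n\right|\le e^{L^{2/3}}\phi(x)e^{-m(x)}\qquad(x\in\Gamma). \tag{7}
$$
Set $\hat f=0$ if there is none. The parameter set is compact and the constraints are closed, so the choice can be made measurably. Define
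$$
\hat V(t)=n\int_t^\infty\hat f,\qquad \widehat{\mathrm{FDP}}=\hat V(\hat t)/(R_\alpha\vee1).
$$
The only information about dependence that the estimator uses is the bounds $\rho$, $d$ and $N$.

## 4 Theoretical Results

### 4.1 Reconstruction inside the horizon

In Case H, let $h>0$ be the unique solution with $\rho\cosh2h>1$ of
$$
\sum_{k\ge1}a_k=\frac1{2(1-\rho)},\qquad a_k=\frac1{\rho\cosh(2kh)-1}. \tag{8}
$$
The sum decreases from $\infty$ to $0$ on this range of $h$. Put
$$
\gamma_*=\frac{\left\{\sum_{k\ge1}a_k(\cosh kh-1)\right\}^2}{\kappa h\sum_{k\ge1}k\,a_k^2\sinh 2kh}\qquad\text{(Case H)}. \tag{9}
$$
In the other cases put
$$
\gamma_*=\frac{1-\rho}{\rho}\quad\text{(Case B)},\qquad
\gamma_*=\frac{\beta\sqrt{1-\rho}}{\rho\operatorname{artanh}\sqrt{1-\rho}}\quad\text{(Case S)}. \tag{10}
$$
The horizon is the $p$-value $e^{-\gamma_*\lambda}$. We call $\gamma$ *admissible* if $0<\gamma<1$ in Cases H and S, or if $0<\gamma<\infty$ in Case B. For $N=n$, the restriction $\gamma<1$ excludes only thresholds at or beyond the Bonferroni scale.

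**Theorem 1 (Reconstruction inside the horizon).** *Let $\gamma<\gamma_*$ be admissible. There is $c>0$ such that, with probability tending to one uniformly over $n$, $d$ and $\mathcal P$,*
$$
|\hat V(t)-V(t)|\le e^{-c\lambda}\,n\bar\Phi(t)\qquad\text{for all }t\le\sqrt{2\gamma\lambda}, \tag{11}
$$
*and*
$$
|\widehat{\mathrm{FDP}}-\mathrm{FDP}|\le e^{-c\lambda}\qquad\text{whenever }R_\alpha\ge ne^{-\gamma\lambda}.
$$

*Proof.* See Section S2.

Inequality (11) is a simultaneous band for the number of false discoveries. For example, any data-dependent $t\le\sqrt{2\gamma\lambda}$ with $\hat V(t)+e^{-c\lambda}n\bar\Phi(t)\le\alpha R(t)$ has FDP at most $\alpha$ with probability tending to one. In Case S we have $\gamma_*>\beta$, so the FDP is estimable even for lists polynomially shorter than the number of nonnulls.

### 4.2 Impossibility beyond the horizon

**Theorem 2 (Impossibility beyond the horizon).** *Let $\gamma>\gamma_*$ be admissible, and suppose $d/\lambda\to\infty$. There is $c>0$ such that*
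$$
\liminf_{N\to\infty}\ \inf_{\hat Q}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\left\{|\hat Q-\mathrm{FDP}|>c,\ \ R_\alpha\ge ne^{-\gamma\lambda}\right\}\ge0.4,
$$
*where the infimum is over all estimators based on $Z_1,\ldots,Z_n$.*

*Proof.* See Section S3.

The estimators may use the whole sample, including its tails. The failure is not a small-count effect, because the BH lists in the proof contain polynomially many discoveries. When $N=n$, the null correlation matrices in the proof all have smallest eigenvalue at least $1-\rho$.

### 4.3 The number of factors

The order of the condition on $d$ in Theorem 2 cannot be lowered.

**Theorem 3 (No horizon with few factors).** *If $d=o(\lambda)$, the conclusions of Theorem 1 hold for every admissible $\gamma$.*

*Proof.* See Section S4.

Apart from the boundary cases $\gamma=\gamma_*$ and $d\asymp\lambda$, the FDP of BH lists of length at least $ne^{-\gamma\lambda}$ is therefore uniformly consistently estimable **if and only if $\gamma<\gamma_*$ or $d=o(\lambda)$**.

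### 4.4 Pooled-oracle multiple testing

Following Kim, Kim and Park (2026), define oracle and fitted $p$-values by
$$
p_i^o=\frac{\int_{Z_i}^\infty f}{\int f},\qquad \hat p_i=\frac{\int_{Z_i}^\infty\hat f}{\int\hat f},
$$
with $\hat p_i=1$ if $\hat f=0$. Let $\mathcal R^o_\alpha$ and $\hat{\mathcal R}_\alpha$ be the corresponding BH rejection sets.

**Corollary 1 (Oracle recovery at vanishing thresholds).** *Let $\gamma$ be admissible, with $\gamma<\gamma_*$ or $d=o(\lambda)$. Suppose that, for each $\eta>0$ and all large $N$, at least $ne^{-\eta\lambda}$ nulls have $\|\ell_i\|\le\eta$. Then, for $0<\epsilon<\min(\alpha,1-\alpha)$ and with probability tending to one,*
$$
\mathcal R^o_{\alpha-\epsilon}\subseteq\hat{\mathcal R}_\alpha\subseteq\mathcal R^o_{\alpha+\epsilon}\qquad\text{whenever }|\mathcal R^o_{\alpha-\epsilon}|\ge ne^{-\gamma\lambda}.
$$

*Proof.* See Section S5.

For fixed $d$ and a null proportion bounded below, the loading condition holds if the loading distributions converge to a law whose support contains the origin. With a half-line center and independent residuals, oracle recovery then extends from lists of length proportional to $n$ to lists of length any positive power of $n$.

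## 5 Numerical Values

The table evaluates (9) and (10). It involves no simulation.

| $\rho$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| Case H: $\gamma_*$ | 1.58 | 0.74 | 0.45 | 0.20 |
| Case B: $\gamma_*$ | 9.00 | 4.00 | 2.33 | 1.00 |
| Case S: $\gamma_*/\beta$ | 5.22 | 3.10 | 2.30 | 1.60 |

In Case H, $\gamma_*$ equals one at $\rho\approx0.154$. For weaker dependence, the lower part of the sample determines the FDP at every admissible threshold. At $\rho=0.5$ and $N=n$, it does so only for lists longer than about $n^{0.80}$. The entries for Case B refer to the smaller scale $L/\log L$. With many factors, a bounded center never reaches polynomially small $p$-values, however small $\rho$ is.

## 6 Discussion

The three theorems describe when tail reconstruction can succeed. The location of a fixed cutoff $b$ does not affect the horizon exponent, but the shape of the center does. Keeping the whole lower tail, as Kim, Kim and Park (2026) do, gains a factor of order $\log\log N$ in the exponent over a bounded center.

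Theorem 2 concerns estimation of the realized FDP and does not preclude conservative error control beyond the horizon. Its nonnulls are non-Gaussian and depend on the factors, so a parametric signal model may allow more. The estimator establishes what is attainable and has not been designed for efficient computation or finite samples. The boundary cases, and Case S with $\beta>1/2$, remain open.

---

# Supplementary Note

Sections S2–S5 prove the main results from four lemmas, which are stated in Section S6 and proved in Section S7.

## S1 Proof notation

Write $z=x+iy$ and $\tau_*=\sqrt{2\gamma_*}$. For a signed measure or a density, $\|\cdot\|$ is the total variation norm. The standard normal mass of an interval $J$ is $\Phi(J)$. Constants $c,C$ may change between lines and never depend on $n$, $N$, $d$ or the model.

We use three classical results.

- **Gebelein's inequality.** For jointly Gaussian $X,Y$, $|\operatorname{Cov}(g(X),h(Y))|\le|\operatorname{Corr}(X,Y)|\,\{\operatorname{Var}g(X)\operatorname{Var}h(Y)\}^{1/2}$.
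- **Markov's polynomial inequality.** On $[-T,T]$, a polynomial $P$ of degree at most $M$ satisfies $\sup|P'|\le(M^2/T)\sup|P|$.
- **Hörmander (1990, Theorem 4.4.2).** If $\varphi$ is subharmonic on $\mathbb C$ and $\int|G|^2e^{-\varphi}<\infty$, then $\bar\partial Y=G$ has a solution with $\int|Y|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|G|^2e^{-\varphi}$.

**Blocks for the lower bound.** Given constants $T\ge1$ and $A\geq 2$, choose the integer $K$ so that $\Lambda_0=2^{-K}\rho\lambda\in[A,2A)$. For $0\le k\le K$ put
$$
\Lambda_k=2^k\Lambda_0,\qquad v_k=\frac1{\Lambda_k}-\frac1\lambda,\qquad J_k=\lceil e^{T^2\Lambda_k}\rceil.
$$
Then $v_k\ge(1-\rho)/\Lambda_k$, $v_k-v_{k+1}=1/\Lambda_{k+1}$ and $v_K=1/(\kappa\lambda)$.

Let $e_{kj}$, $1\le j\le J_k$, be independent uniform unit vectors in $\mathbb R^d$, independent of $U$. *Block* $(k,j)$ has loading $(\Lambda_k/\lambda)^{1/2}e_{kj}$, which satisfies (1), and *position* $\xi_{kj}=e_{kj}^{\mathsf T}U/\sqrt{\Lambda_k}$. Marginally, $\xi_{kj}\sim N(0,1/\Lambda_k)$. By (5), a null statistic in this block has conditional density
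$$
\phi(x)\,\frac{\phi_{v_k}(x/\sqrt\lambda-\xi_{kj})}{\phi_{1/\Lambda_k}(\xi_{kj})}. \tag{S1}
$$

## S2 Proof of Theorem 1

Choose $\tau<\tau'$ with $\sqrt{2\gamma}<\tau<\tau'<\tau_*$ and $\tau^2/2$ admissible.

**Step 1: the true density is feasible.** We can write $f(x)=\int\phi_{1-\rho}(x-\rho X)\,G(dX)$ with
$$
G=\frac1n\sum_{i\in\mathcal H_0}N\!\left(\frac{\ell_i^{\mathsf T}U}{\rho},\frac{\rho-\|\ell_i\|^2}{\rho^2}\right).
$$
The mean measure of $G$ has density at most $\phi_{1/\rho}$. By (5),
$$
\frac{f(x)}{\phi(x)}\le C(1+x^2)\int\frac{G(dX)}{(1+X^2)\phi_{1/\rho}(X)},
$$
and the integral has mean at most $\pi$. So $f$ satisfies (6) with probability $1-O(1/L)$. Chebyshev's inequality gives $\|U\|^2\le2d+\sqrt L$ with probability $1-O(L^{-1/2})$.

Let $\hat P=n^{-1}\sum_{i\in\mathcal H_0}\delta_{Z_i}$. Apply Gebelein's inequality conditionally on $U$, then average over $U$ using Cauchy–Schwarz and (2). This gives $\mathbb E\{\hat P(J)-\int_Jf\}^2\le2\Phi(J)/N$, so Lemma S1 applies. Together with the restriction on the nonnulls, it shows that $f$ satisfies (7) with probability tending to one. It also gives
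$$
\left|\frac{V(t)}n-\int_t^\infty f\right|\le e^{-c\lambda}\bar\Phi(t)\qquad(t\le\tau\sqrt\lambda). \tag{S2}
$$
The rest of the proof is deterministic on these events.

**Step 2: propagation.** Define the entire function $E(z)=\int_0^\delta(\hat f-f)(z-s)\,ds$. For $v\ge1-\rho$ and real $s$,
$$
|\phi_v(z-s)/\phi(z)|\le e^{\kappa y^2/2}\,\phi_v(x-s)/\phi(x).
$$
Hence (6) gives
$$
|E(z)/\phi(z)|\le CL(1+x^2)e^{\delta|x|+\kappa y^2/2}. \tag{S3}
$$
Let $u(z)=\lambda^{-1}\log|(E/\phi)(\sqrt\lambda z)|$, which is subharmonic unless $E\equiv0$. By (S3), $u\le\kappa y^2/2+o(1)$ on bounded sets. By (7), $u(x)\le-m(\sqrt\lambda x)/\lambda+o(1)$ on $\Gamma/\sqrt\lambda$. With $w,\Omega,\Sigma$ from Lemma S2, we claim that
$$
u\le\kappa y^2/2-\min(w,1)+o(1)\qquad\text{on bounded sets}. \tag{S4}
$$

In Case S, the function $u-\kappa y^2/2+w$ is subharmonic on $\Omega\setminus\Sigma$ and at most $o(1)$ on its boundary. The maximum principle gives (S4). In Case H, argue in the same way with $w(z-b/\sqrt\lambda)$, which differs from $w(z)$ by $o(1)$ uniformly.

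In Case B, replace $\log|z|$ in the formula for $w$ by $\int\log|z-s|\,\sigma(ds)$, where $\sigma$ is the arcsine law on $[0,b/\sqrt\lambda]$. Call the result $\tilde w$. This potential is harmonic off the segment and equals $\log\{b/(4\sqrt\lambda)\}$ on it. On the segment, therefore,
$$
\lambda\tilde w=\tfrac12\lambda\log\lambda+O(\lambda)=\tfrac12L-\tfrac12\lambda\log\log L+O(\lambda)\le m(\sqrt\lambda x)
$$
for large $N$. Also $\tilde w=o(1)$ on $\partial\Omega$, and $\tilde w\ge\min(w,1)-o(1)$ in $\Omega$. The maximum principle on $\Omega$ minus the segment gives (S4).

Since $w>0$ on a real interval that contains $0$ in its interior and ends at $\tau_*$, there is $\tau_0>0$ with
$$
|E(x)|\le e^{-c\lambda}\phi(x)\qquad(-\tau_0\sqrt\lambda\le x\le\tau'\sqrt\lambda). \tag{S5}
$$

**Step 3: summation.** For $t\le\tau\sqrt\lambda$, write $\int_t^\infty(\hat f-f)=\sum_{k\ge1}E(t+k\delta)$. The terms covered by (S5) total at most $Ce^{-c\lambda}e^{-t_+^2/2}$. By (S3), those to the right total at most $e^{-\lambda\tau'^2/2+o(\lambda)}$. Those to the left occur only for $t<0$ and total at most $e^{-\lambda\tau_0^2/2+o(\lambda)}$. After decreasing $c$,
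$$
\left|\int_t^\infty(\hat f-f)\right|\le e^{-c\lambda}\bar\Phi(t)\qquad(-\infty\le t\le\tau\sqrt\lambda). \tag{S6}
$$
With (S2), this proves (11) up to $\tau\sqrt\lambda$. If $R_\alpha\ge ne^{-\gamma\lambda}$, then $\bar\Phi(\hat t)\ge\alpha e^{-\gamma\lambda}$, so $\hat t\le\tau\sqrt\lambda$ for large $N$. The FDP bound follows from (4). ∎

## S3 Proof of Theorem 2

Choose $\tau$ with $\tau_*<\tau<\sqrt{2\gamma}$ and put $t=\tau\sqrt\lambda$. Choose compact intervals $I,I_0$ and a constant $T\ge\tau+1$ with
$$
\overline\Omega\cap\mathbb R\subset\operatorname{int}I,\qquad I\subset\operatorname{int}I_0,\qquad I_0\subset(-T,\tau).
$$
Use the blocks of Section S1, with $C_0$ and the event $\mathcal E$ from Lemma S4. We first take $A$ large, then $\eta>0$ small, and then let $N\to\infty$. Constants denoted by $C$ do not depend on $A$ or $\eta$.

**Step 1: the cascade.** Work on $\mathcal E$. For $1\le k\le K$, obtain $I_k$ by moving both endpoints of $I_{k-1}$ inward by $\delta_k$, where
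$$
\delta_k^2=\frac{2C_0\Lambda_k}{d}+\frac{16\log\Lambda_k}{\Lambda_k}.
$$
The $\Lambda_k$ grow geometrically, so
$$
\sum_k\delta_k\le C\{(\lambda/d)^{1/2}+(\log A/A)^{1/2}\}.
$$
Thus $I\subset I_K$ and all $\delta_k\le1$ when $A$ and $N$ are large.

We place a bump at $\tau$ on level $0$, and use each later level to cancel what has diffused into the protected interval. Put $\nu_0=0$, and let $q_0$ be a point mass of weight $-\eta$ at $\tau$. Writing $\tilde q_k$ for the level-$k$ approximation of $q_k$ in Lemma S4, define
$$
\nu_{k+1}=(\nu_k-\tilde q_k)*\phi_{1/\Lambda_{k+1}}\quad(0\le k<K),\qquad q_k=\nu_k\mathbf 1_{I_k}\quad(1\le k<K).
$$
At the last level put $q_K=\nu_K\mathbf 1_{I_K}+q'$, where $q'$ is given by Lemma S3 applied to $\nu_K\mathbf 1_{I_K^c}$.

By (S14), $\nu_{k+1}$ differs from $(\nu_k-q_k)*\phi_{1/\Lambda_{k+1}}$ by at most $e^{-\Lambda_k^2}\|q_k\|$ in norm. So $\|\nu_1\|\le2\eta$. For $1\le k<K$ we have $\|\nu_k-q_k\|+\|q_k\|=\|\nu_k\|$, and hence $\|\nu_{k+1}\|\le\|\nu_k\|\le2\eta$.

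The measure $\nu_{k-1}-q_{k-1}$ vanishes on $I_{k-1}$. A Gaussian tail bound therefore gives, for $1\le k\le K$,
$$
\|\nu_k\mathbf 1_{I_k}\|\le2\eta\left(e^{-\Lambda_k\delta_k^2/2}+e^{-\Lambda_k^2/4}\right)\le4\eta\,\Lambda_k^{-8}e^{-C_0\Lambda_k^2/d}. \tag{S7}
$$
Also $\|q'\|\le e^{-c\lambda}$. Set
$$
g=-\sum_{k=0}^K\tilde q_k*\phi_{v_k}=(\nu_K-\tilde q_K)*\phi_{v_K},\qquad \Delta(x)=\phi(x)\,g(x/\sqrt\lambda).
$$
The two expressions for $g$ agree because $v_k-v_{k+1}=1/\Lambda_{k+1}$. Splitting $v_k$ into two halves and using (S14) gives
$$
\sup|(q_k-\tilde q_k)*\phi_{v_k}|\le C\Lambda_k^{1/2}e^{-\Lambda_k^2}\|q_k\|. \tag{S8}
$$

In the first expression for $g$, the terms with $k\ge1$ are bounded by $C\Lambda_k^{1/2}\|q_k\|$. By (S7) and (S8), $g$ is uniformly within $C\eta A^{-7}+o(1)$ of $\eta\,\phi_{v_0}(\cdot-\tau)$. For large $A$ it follows that
$$
g\ge\eta\qquad\text{on }[\tau-1/A,\ \tau+1/A]. \tag{S9}
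$$

By the second expression and (S8), $g$ is uniformly within $e^{-c\lambda^2}$ of $(\nu_K\mathbf 1_{I_K^c}-q')*\phi_{v_K}$. Thus $|g|\le C\sqrt\lambda$ everywhere, and $|g|\le e^{-c\lambda}$ on a fixed neighborhood of $0$. Use Lemma S3 for $|x|\le3\sqrt L$ and the bound $C\sqrt\lambda$ beyond that range. We obtain
$$
\begin{aligned}
&\int_{\mathcal C}\Delta^2/\phi\le N^{-1-c},\qquad \|\Delta\|\le e^{-c\lambda}&&\text{(Cases H and B)},\\
&\|\Delta\|\le N^{-\beta-c}&&\text{(Case S)}.
\end{aligned} \tag{S10}
$$

**Step 2: realizing the perturbation by a prior.** Put $\epsilon_0=1/L$ in Cases H and B, and $\epsilon_0=N^{-\beta}/4$ in Case S. Then $\|\Delta\|=o(\epsilon_0)$. Also $\bar\Phi(t)=o(\epsilon_0)$, which in Case S uses $\gamma_*>\beta$.

Let $\omega=(\omega_0,(\omega_{kj}))$ have independent coordinates uniform on $[1,2)$, independent of $(U,e)$. It defines a distribution on labels:

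- block $(k,j)$ has probability $\omega_{kj}/(j\Lambda_k^2)$;
- the label "nonnull" has probability $\epsilon_0\omega_0$;
- the remaining probability goes to a null with zero loading.

Level $k$ has total probability at most $C/\Lambda_k$, so the last label has probability at least $1/2$. Let $f_\omega$ be the conditional null sub-density given $(\omega,U,e)$. Then $f_\omega\ge\phi/2$ and $\mathbb Ef_\omega\le\phi$.

On $\mathcal E$, define a shift $s$, depending only on $(U,e)$, by
$$
s_{kj}=-j\Lambda_k^2\,\phi_{1/\Lambda_k}(\xi_{kj})\,\tilde q_k(\{\xi_{kj}\}),\qquad s_0=-\epsilon_0^{-1}\int\Delta.
$$
Set $s=0$ off $\mathcal E$. By (S13) and (S7), the sum of the absolute coordinates of $s$ is at most
$$
CA^7\eta+C\eta\sum_{k\ge1}\Lambda_k^{-1}+C\lambda^7e^{C_0\lambda^2/d-c\lambda}+o(1).
$$
Since $\lambda/d\to0$, this is below $0.01$ for small $\eta$ and large $N$.

Let $\omega'=\omega+s$, with each coordinate reduced modulo one into $[1,2)$. Given $(U,e)$, the vector $\omega'$ is again uniform. It is therefore independent of $(U,e)$, although $s$ is not.

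Let $\mathcal E'\subset\mathcal E$ be the event that no coordinate needs reduction, so $\mathbb P(\mathcal E')\ge0.98$. Put $f^0=f_\omega$ and $f^1=f_{\omega'}$. On $\mathcal E'$, the choice of $s_0$ leaves the zero-loading probability unchanged, and (S1) gives
$$
f^1-f^0=\Delta.
$$

**Step 3: two experiments with the same data.** Split the $n$ indices into $N$ groups of size at most $2n/N$. In experiment $0$, each group draws a label independently using $\omega$. In experiment $1$ it uses $\omega'$. All members of a group share one statistic, and null groups have independent Gaussian residuals. Thus (2) holds.

The nonnulls mask the difference between the nulls, as is standard for contamination models (see Roquain and Verzelen, 2022). On $\mathcal E'$, distribute the nonnull probability in experiment $i\in\{0,1\}$ as follows:

- density $(f^{1-i}-f^i)_+$ outside $\mathcal C$ in Cases H and B, and on all of $\mathbb R$ in Case S;
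- an atom of mass $2\bar\Phi(t)/\alpha$ at $t$;
- the remainder, which is at least $\epsilon_0/2$, at a fixed point $x_0$, chosen outside $\mathcal C$ in Cases H and B.

Off $\mathcal E'$, put all nonnull mass at $x_0$.

In each experiment the labels and loadings are independent of $U$. Conditional on them, the model belongs to $\mathcal P$. The only exception is the event, of probability $o(1)$, that Case S has more than $nN^{-\beta}$ nonnulls.

Condition on $(\omega,U,e)$ in $\mathcal E'$, and let $P^i$ be the law of one group's statistic. In Case S, $P^0=P^1$. In the other cases, the two laws differ by $\Delta$ on $\mathcal C$ and by $-\int_{\mathcal C}\Delta$ at $x_0$. By (S10) and Cauchy–Schwarz,
$$
\chi^2(P^1,P^0)\le(2+2/\epsilon_0)\int_{\mathcal C}\Delta^2/\phi=o(1/N).
$$
On $\mathcal E'$, the two data vectors can thus be coupled to agree with probability $1-o(1)$. Complete the coupling by drawing each experiment's labels from their conditional law given its data.

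**Step 4: the two FDPs differ.** Since $\xi_{kj}$ has density $\phi_{1/\Lambda_k}$,
$$
\mathbb E\sup_{|x|\le T}\frac{\phi_{v_k}(x-\xi_{kj})}{\phi_{1/\Lambda_k}(\xi_{kj})}=\int\sup_{|x|\le T}\phi_{v_k}(x-\xi)\,d\xi\le C\Lambda_k^{1/2}.
$$
The blocks therefore contribute at most $C\sum_k\Lambda_k^{-1/2}\le CA^{-1/2}$ to the expected supremum of $f^i/\phi$ on $|x|\le T\sqrt\lambda$. Fix $B\in(1,1/\alpha)$. For large $A$, with probability at least $0.99$, both $f^0$ and $f^1$ are at most $B\phi$ on this range. Because $\mathbb Ef^i\le\phi$, their mass on $|x|>(\tau+1/A)\sqrt\lambda$ is $o_{\mathbb P}(\bar\Phi(t))$.

Lemma S1 applies to the null statistics in each experiment. It also applies to the statistics drawn from the continuous part of $P^0$, whose density is at most $f^0+f^1$. The counts at the two atoms are controlled by Chebyshev's inequality, since $N\bar\Phi(t)\to\infty$. Outside a further event of probability $o(1)$, we get
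$$
R(t)\ge n\bar\Phi(t)/\alpha,\qquad R(x)\le\{B+o(1)\}\,n\bar\Phi(x)\quad\text{for all }x\le t-1.
$$
The second bound uses $\bar\Phi(t)=o(\bar\Phi(t-1))$ and $\epsilon_0\to0$.

The first bound gives $\hat t\le t$ and $R_\alpha\ge ne^{-\gamma\lambda}$. Since $R(\hat t)=n\bar\Phi(\hat t)/\alpha$, the second gives $\hat t>t-1$. By (S9) and Lemma S1, the null counts in the two experiments satisfy
$$
V^1(x)-V^0(x)\ge\{\eta-o(1)\}\,n\bar\Phi(x)\qquad(t-1\le x\le t).
$$

With probability at least $0.97-o(1)$, therefore, the data agree, $R_\alpha\ge ne^{-\gamma\lambda}$, and by (4) the two FDPs differ by at least $\alpha\eta-o(1)$. Any estimator then errs by more than $\alpha\eta/3$ in at least one experiment. So one of the experiments has error probability at least $0.48-o(1)$. Each experiment is, up to probability $o(1)$, a mixture of models in $\mathcal P$, which proves the theorem. ∎

## S4 Proof of Theorem 3

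The proof of Theorem 1 used $\tau'<\tau_*$ only to obtain (S5). We now prove (S5) for any fixed $\tau'$.

Since $w(0)>0$, (S4) gives $u\le-c$ on a disc $|z|\le\tau_0$, where we may take $\tau_0<\tau'$. Every component of $f$ and $\hat f$ has mean $o(\sqrt\lambda)$, because $2d+\sqrt L=o(\lambda)$. For $1-\rho\le v\le1$, real $s$ and $|\arg z|\le\pi/4$,
$$
\left|\frac{\phi_v(z-s)}{\phi(z)}\right|\le C\exp\left\{-\frac12\left(\frac1v-1\right)\operatorname{Re}z^2+\frac{|sz|}v\right\}\le Ce^{C|sz|}.
$$
Hence $u\le o(1)$ on the region $\{\tau_0\le|z|\le2\tau',\ |\arg z|\le\pi/4\}$, and $u\le-c$ on its inner arc. The harmonic measure of that arc is bounded below on $(\tau_0,\tau']$. The maximum principle gives $u\le-c'$ there, which is (S5). ∎

## S5 Proof of Corollary 1

Take $\tau>\sqrt{2\gamma}$ for which (S6) holds, and fix a small $\eta>0$. By Markov's inequality, with probability tending to one, at least half of the nulls with $\|\ell_i\|\le\eta$ have $|\ell_i^{\mathsf T}U|\le\lambda^{1/4}$. Their contribution gives
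$$
\int_t^\infty f\ge e^{-C\eta\lambda}\bar\Phi(t)\qquad(-\infty\le t\le\tau\sqrt\lambda).
$$
For small $\eta$, (S6) then shows that $\hat p_i/p_i^o\to1$ uniformly over $Z_i\le\tau\sqrt\lambda$. For larger $Z_i$, both $p$-values are $o(e^{-\gamma\lambda})$ by (6). Thus $|\hat p_i-p_i^o|\le o(1)(p_i^o+e^{-\gamma\lambda})$ uniformly in $i$.

Suppose $k=|\mathcal R^o_{\alpha-\epsilon}|\ge ne^{-\gamma\lambda}$. These $k$ hypotheses have $p_i^o\le(\alpha-\epsilon)k/n$, hence $\hat p_i\le\alpha k/n$, so they lie in $\hat{\mathcal R}_\alpha$. The same argument, started from $\hat{\mathcal R}_\alpha$, gives the second inclusion. ∎

## S6 Technical lemmas

**Lemma S1 (Local fluctuations).** *Let $\hat P,P$ be random finite measures on $\mathbb R$, where $P$ has density at most $C$. Suppose that, for every interval $J$,*
$$
\mathbb E\hat P(J)+\mathbb EP(J)\le C\Phi(J),\qquad \mathbb E\{\hat P(J)-P(J)\}^2\le C\Phi(J)/N.
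$$
*With probability $1-O(L^{-1/2})$, all intervals $J$ satisfy*
$$
|\hat P(J)-P(J)|\le e^{C'\sqrt L}\left\{N^{-1/2}e^{-\operatorname{dist}(0,J)^2/4}+N^{-1}\right\}.
$$
*In particular, if $\tau^2/2$ is admissible, the error on $[t,\infty)$ is at most $e^{-c\lambda}\bar\Phi(t)$ for all $t\le\tau\sqrt\lambda$.*

**Lemma S2 (Extremal function).** *In each case there is a continuous function $w:\mathbb C\to[0,\infty]$, independent of $N$, such that $\Omega=\{w>0\}$ is bounded, contains $0$, and has the following properties.*

1. *The function $\kappa y^2/2-w$ is subharmonic on $\mathbb C$ and harmonic on $\Omega\setminus\Sigma$. Here $\Sigma$ is $[-a,0]$, $\{0\}$ or $[-a,a]$ in Cases H, B and S respectively, for some $0<a<\sqrt2$.*
2. *The projection of $\Omega$ on the real axis is the interval $\Omega\cap\mathbb R$, whose right endpoint is $\tau_*$.*
3. *In Case H, $w(x)\ge1/2-x^2/4$ for $x\le0$. In Case S, $w(x)\ge\beta-x^2/2$ on $\mathbb R$. In both cases $w$ is finite and equality holds on $\Sigma$. In Case B,*
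$$
w(z)=\log\frac{\tau_*}{|z|}-\frac12\left(1-\frac{|z|^2}{\tau_*^2}\right)\qquad\text{on }\Omega=\{|z|<\tau_*\}.
$$

**Lemma S3 (Concealment).** *Let $I$ be a compact interval containing $\overline\Omega\cap\mathbb R$ in its interior. There is $c>0$ such that the following holds for large $N$. For each finite signed measure $\nu$ vanishing on $I$, there is a signed measure $q$ on $I$, depending linearly on $\nu$, with*
$$
\|q\|\le e^{-c\lambda}\|\nu\|, \tag{S11}
$$
$$
\left|\{(\nu-q)*\phi_{1/(\kappa\lambda)}\}(x/\sqrt\lambda)\right|\le e^{-m(x)-cL}\|\nu\|\qquad(x\in\mathcal C,\ |x|\le3\sqrt L). \tag{S12}
$$

**Lemma S4 (Quadrature at the block positions).** *Suppose $d/\lambda\to\infty$. There is $C_0$, depending only on $T$, such that the following holds for large $A$ and then large $N$. On an event $\mathcal E$ determined by $(U,e)$, of probability at least $0.99$, for every $k$ and every finite signed measure $q$ on $[-T,T]$ there is a signed measure $\tilde q$ on $\{\xi_{kj}:j\le J_k\}$ with $\|\tilde q\|\le2\|q\|$ and*
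$$
\sum_jj\Lambda_k^2\,\phi_{1/\Lambda_k}(\xi_{kj})\,|\tilde q(\{\xi_{kj}\})|\le C_0\Lambda_k^7e^{C_0\Lambda_k^2/d}\|q\|, \tag{S13}
$$
$$
\|(q-\tilde q)*\phi_v\|\le e^{-\Lambda_k^2}\|q\|\qquad\text{for }v\ge(1-\rho)/(2\Lambda_k). \tag{S14}
$$

## S7 Proofs of Lemmas S1–S4

### Proof of Lemma S1

Split each unit cell $Q=[k,k+1)$, $|k|\le3\sqrt L$, dyadically to depth $\lceil2\log_2N\rceil$. At each depth, bound the largest discrepancy of a piece by the root of the sum of squares. Its expectation is at most $\{C\Phi(Q)/N\}^{1/2}$.

A subinterval of $Q$ is a union of at most two pieces per depth and two remainders, each inside a finest piece. The discrepancy of a remainder exceeds that of its piece by at most $CN^{-2}$. Thus
$$
\mathbb E\sup_{J\subset Q}|\hat P(J)-P(J)|\le CL\{\Phi(Q)/N\}^{1/2}+CN^{-2}.
$$
Apply Markov's inequality with a factor $L$ and take a union bound over the $O(\sqrt L)$ cells. Outside these cells, both measures have expected mass $O(N^{-4})$. A cell meeting $J$ has $\Phi(Q)\le e^{C\sqrt L-\operatorname{dist}(0,J)^2/2}$, so summing over cells gives the first claim. The second follows from $\bar\Phi(t)\ge ce^{-t_+^2/2}/(1+t_+)$. ∎

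### Proof of Lemma S2

In Case B, extend the stated formula by zero. It is $C^1$ across the circle, and its Laplacian on the punctured disc is $2/\tau_*^2=\kappa$. The pole contributes a negative point mass, so all claims follow.

For the other cases we use the Schwarz function construction from the theory of quadrature domains (see Gustafsson and Shapiro, 2005). A scale $c_0>0$ is fixed in Step 4.

**Step 1: a conformal map.** In Case S, let $\cosh h=\rho^{-1/2}$, $\psi(v)=c_0v$ and $\mu=\cosh2h=2/\rho-1$.

In Case H, let $h$ solve (8), put $\mu=1/\rho$, and define $h_0\in(0,h)$ by $\cosh2h_0=1/\rho$. Summing geometric series gives
$$
a_k=\sum_{j\ge1}b_je^{-2jkh}\quad(k\ge1),\qquad b_j=\frac{2\sinh2jh_0}{\rho\sinh2h_0}>0.
$$
With $p_j=\cosh2jh$, define the meromorphic function
$$
\psi(v)=c_0\sum_{j\ge1}b_j\sinh(2jh)\left\{\frac1{p_j-v}-\frac1{p_j-1}\right\}.
$$
Extend $a_k$ to all integers by the formula in (8), so that (8) says $\sum_{k\in\mathbb Z}a_k=0$. The identity $1+2\sum_{k\ge1}e^{-ks}\cosh k\zeta=\sinh s/(\cosh s-\cosh\zeta)$ gives
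$$
\psi(\cosh\zeta)=2c_0\sum_{k\ge1}a_k(\cosh k\zeta-1)=c_0\sum_{k\in\mathbb Z}a_ke^{k\zeta}\qquad(|\operatorname{Re}\zeta|<2h). \tag{S15}
$$

In both cases, $\psi$ preserves the sign of the imaginary part and is injective on $\operatorname{Re}v<\cosh2h$. To check injectivity in Case H, take $v,v'$ in the closed upper half of this half-plane. The difference quotient is a positive combination of the numbers $\{(p_j-v)(p_j-v')\}^{-1}$. Their arguments lie in $[0,\pi)$, so the sum is nonzero.

Write $\zeta=\sigma+i\theta$, and put
$$
z=\psi(\cosh\zeta),\qquad S=\psi(\cosh(2h-\zeta)).
$$
Let $\Omega$ be the image under $\psi$ of the open ellipse $\{\cosh\zeta:0\le\sigma<h\}$, and let $\Sigma=\psi([-1,1])$. The rectangle $0<\sigma<h$, $0<\theta<\pi$ maps conformally onto the upper half $\Omega^+$ of $\Omega$. The side $\sigma=0$ maps to $\Sigma$. On the side $\sigma=h$ we have $S=\bar z$, and on the sides $\theta=0,\pi$ both $z$ and $S$ are real. The only singularity on the closed rectangle is a simple pole of $S$ at $\zeta=0$ in Case H.

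On the side $\sigma=0$, away from that pole,
$$
\operatorname{Re}S=\mu z. \tag{S16}
$$
This is immediate in Case S. In Case H, $\rho a_k\cosh2kh=1+a_k$, so (S15) gives
$$
\frac{\rho\operatorname{Re}S}{c_0}=\sum_{k\in\mathbb Z}\left\{(1+a_k)e^{-|k|\sigma}+\rho a_ke^{-2|k|h}\sinh|k|\sigma\right\}\cos k\theta.
$$
As $\sigma\downarrow0$ with $0<\theta\le\pi$, the Poisson kernel $\sum_k e^{-|k|\sigma}\cos k\theta$ tends to zero. The remaining terms tend to $z/c_0$, which proves (S16).

**Step 2: the function $w$.** On the closure of $\Omega^+$, put
$$
w(z)=\frac\kappa2\operatorname{Re}\int_{\psi(\cosh h)}^z(\bar z-S)\,dz.
$$
The real part is path independent. It is continuous at $\zeta=0$ because $dz/d\zeta$ vanishes there. We have
$$
w_x=\tfrac\kappa2(x-\operatorname{Re}S),\qquad w_y=\tfrac\kappa2\operatorname{Im}(z+S),\qquad w_{xx}+w_{yy}=\kappa.
$$
Both $w$ and its gradient vanish on $\partial\Omega$. Extend $w$ by zero outside $\Omega$ and evenly in $y$.

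The harmonic function $\operatorname{Im}(z+S)$ vanishes on three sides of the rectangle and is negative on the open side $\sigma=0$. It is bounded above because $\operatorname{Im}S\le0$. By the maximum principle, $w_y<0$ in $\Omega^+$. Hence $w>0$ exactly on $\Omega$, and $w$ is nonincreasing in $|y|$. This proves the projection claim in part 2.

On the real axis off $\Sigma$ we have $w_y=0$, so reflection introduces no singularity. Across $\Sigma$ it adds the nonpositive line density $2w_y(x,0+)$ to the Laplacian. The endpoints of $\Sigma$ are removable by continuity. This proves the subharmonicity and harmonicity in part 1.

**Step 3: values on the real axis.** The function $w(x)+\kappa(\mu-1)x^2/4$ has derivative $\frac\kappa2(\mu x-\operatorname{Re}S)$ in $\Omega$, so it is constant on $\Sigma$ by (S16).

As we move left from $\Sigma$, along $\theta=\pi$, the value $x$ decreases and $S$ increases. The derivative is therefore nonpositive there. It remains so outside $\Omega$, where $w=0$. In Case S the symmetric argument applies on the right.

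The coefficient $\kappa(\mu-1)/4$ equals $1/4$ in Case H and $1/2$ in Case S. Part 3 thus holds once $w(0)=1/2$ or $w(0)=\beta$, respectively. The bound $a<\sqrt2$ then follows from $w(-a)>0$.

**Step 4: the scale.** The positive number $w(0)$ is proportional to $c_0^2$, so this normalization determines $c_0$. In Case S, $a=c_0$ and
$$
\beta=\frac{c_0^2}2+\frac{\kappa c_0^2}2\int_0^h\{\cosh(2h-\sigma)-\cosh\sigma\}\sinh\sigma\,d\sigma=\frac{c_0^2h}{2\tanh h}.
$$
Since $\tanh h=\sqrt{1-\rho}$, the endpoint $c_0\cosh h$ equals $\sqrt{2\gamma_*}$ with $\gamma_*$ as in (10).

In Case H, consider
$$
F=\frac{\rho|z|^2-\operatorname{Re}z^2}{4(1-\rho)}-w,\qquad F_x-iF_y=\frac{\rho S-z}{2(1-\rho)}.
$$
As a function of $\zeta$, $F$ is harmonic on $0<\sigma<h$ and periodic in $\theta$, so its mean over $\theta$ is affine in $\sigma$. The mean is $-1/2$ at $\sigma=0$. By (S15), the mean at $\sigma=h$ is proportional to
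$$
\sum_{k\in\mathbb Z}a_k^2(\rho\cosh2kh-1)=\sum_{k\in\mathbb Z}a_k=0.
$$
The slope is the mean of $\operatorname{Re}\{(F_x-iF_y)\,dz/d\zeta\}$. Evaluating it by (S15) gives
$$
\kappa c_0^2\sum_{k\ge1}k\,a_k^2\sinh2kh=\frac1{2h}.
$$
The endpoint $2c_0\sum_{k\ge1}a_k(\cosh kh-1)$ therefore equals $\sqrt{2\gamma_*}$ with $\gamma_*$ as in (9). ∎

### Proof of Lemma S3

Put $\|\nu\|_*=\int(1+|x|)^{-5}|\nu|(dx)$. We first treat any $\nu$ that vanishes on $I$ and has $\|\nu\|_*=1$. Let $F=\nu*\phi_{1/(\kappa\lambda)}$, an entire function with $|F(x)|\le C\sqrt\lambda(1+|x|)^5$ on $\mathbb R$.

By part 2 of Lemma S2, there is a smooth cutoff $0\le\chi\le1$, equal to one near $\overline\Omega$, with compact support in $\{\operatorname{Re}z\in\operatorname{int}I\}$. On this support the real part stays a fixed distance from $I^c$. So for some $c_1>0$ and large $N$,
$$
|F(z)|\le e^{-3c_1\lambda+\lambda\kappa y^2/2}\qquad(z\in\operatorname{supp}\chi).
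$$

For small $\epsilon>0$, set
$$
\kappa'=(1-\epsilon)\kappa,\qquad W(z)=(1+\epsilon)\,w\!\left(z\sqrt{\tfrac{1-\epsilon}{1+\epsilon}}\right),\qquad \varphi=\frac{\kappa'y^2}2-W.
$$
The function $\varphi$ is subharmonic by part 1 of Lemma S2. Fix $\epsilon$ so small that $\chi=1$ near $\operatorname{supp}W$ and $\epsilon\kappa y^2/2\le c_1$ on $\operatorname{supp}\chi$. Then $|F\bar\partial\chi|\le Ce^{-2c_1\lambda}e^{\lambda\varphi}$.

Apply Hörmander's theorem with weight $2\lambda\varphi$, and let $Y$ be the solution of $\bar\partial Y=F\bar\partial\chi$ of least weighted norm. It depends linearly on $\nu$. On the disc $D_z$ of radius $r=\{\lambda(1+|z|)\}^{-1}$ about $z$,
$$
|Y(z)|\le Cr^{-1}\|Y\|_{L^2(D_z)}+Cr\sup_{D_z}|\bar\partial Y|.
$$
This follows by subtracting the Cauchy transform of $\mathbf 1_{D_z}\bar\partial Y$ and using the mean value property. Consequently
$$
|Y(z)|\le C\lambda(1+|z|)^3e^{-2c_1\lambda}\sup_{D_z}e^{\lambda\varphi}. \tag{S17}
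$$

The function $\tilde F=\chi F-Y$ is entire, and $|\tilde F(z)|\le e^{-c_1\lambda}(1+|z|)^3e^{\lambda\kappa'y^2/2}$ for large $N$. Since $\kappa'<\kappa$, we can define
$$
g(x)=\operatorname{Re}\int\tilde F(x+iy)\,\phi_{1/(\kappa\lambda)}(y)\,dy.
$$
Then $|g(x)|\le Ce^{-c_1\lambda}(1+|x|)^3$, so $\|g\|_*\le Ce^{-c_1\lambda}$. Averaging an entire function against a rotation-invariant Gaussian returns its central value. Hence $g*\phi_{1/(\kappa\lambda)}=\operatorname{Re}\tilde F$ on $\mathbb R$.

Now $F-\tilde F=(1-\chi)F+Y$, and $W=0$ wherever $\chi\ne1$. With (S17), this gives
$$
|(\nu-g)*\phi_{1/(\kappa\lambda)}(x)|\le\lambda(1+|x|)^5\exp\{-\lambda\inf_{D_x}W\}\qquad(x\in\mathbb R).
$$
Evaluate this at $x/\sqrt\lambda$, for $x\in\mathcal C$ with $|x|\le3\sqrt L$. In Cases H and S, part 3 of Lemma S2 and uniform continuity give $\lambda\inf W\ge m(x)+c_2L$ for some $c_2>0$. In Case B, the disc lies in $\{|z|\le2b/\sqrt\lambda\}$, where $\lambda W\ge\{1+\epsilon+o(1)\}L/2$, and the same inequality holds. The error is therefore at most $e^{-m(x)-c_2L/2}$.

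It remains to confine $g$ to $I$. Put $\nu^{(0)}=\nu$, let $g^{(j)}$ be the density constructed from $\nu^{(j)}$, and put $\nu^{(j+1)}=g^{(j)}\mathbf 1_{I^c}$. Each step reduces $\|\cdot\|_*$ by a factor $Ce^{-c_1\lambda}$. For $q=\sum_jg^{(j)}\mathbf 1_I$ we have $\nu-q=\sum_j(\nu^{(j)}-g^{(j)})$. Summing the geometric bounds proves (S11) and (S12). ∎

### Proof of Lemma S4

By Chebyshev's inequality, $|\|U\|^2-d|\le20\sqrt d$ with probability at least $0.995$. Condition on such a $U$. The variables $e_{kj}^{\mathsf T}U$ are independent with density
$$
\frac{c_d}{\|U\|}\left(1-\frac{s^2}{\|U\|^2}\right)^{(d-3)/2},\qquad c_d\sim\sqrt{d/2\pi}.
$$
For $s^2\le T^2\lambda=o(d)$, the inequality $\log(1-r)\ge-r-r^2$ bounds this below by
$$
c\exp\{-s^2/2-20s^2/\sqrt d-s^4/d\}\ge c'\phi(s)e^{-2s^4/d}.
$$

Fix $k$ and write $\Lambda=\Lambda_k$. Let $M=\lceil\Lambda^2\rceil$, and divide $[-T,T]$ into $4M^2$ equal cells. On each cell $\phi_{1/\Lambda}$ varies by a bounded factor. So $\xi_{kj}$ falls in a given cell with probability
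$$
p\ge c\Lambda^{-4}e^{-2T^4\Lambda^2/d}\sup_{\text{cell}}\phi_{1/\Lambda}.
$$
The first index to hit the cell is at most $\Lambda/p$, except with probability $e^{1-\Lambda}$. For large $A$ and $N$ we have $\Lambda/p\le J_k$, and the exceptional probabilities sum to less than $0.005$ over all cells and levels. This defines $\mathcal E$. Call the first position in each cell a *node*. Every node satisfies
$$
j\,\phi_{1/\Lambda}(\xi_{kj})\le C\Lambda^5e^{2T^4\Lambda^2/d}. \tag{S18}
$$

We now use the norming-set argument of Jetter, Stöckler and Ward (1999). By Markov's polynomial inequality, a polynomial $P$ of degree at most $M$ varies by at most $\frac12\sup_{[-T,T]}|P|$ on a cell. Hence $\sup_{[-T,T]}|P|\le2\max_{\text{nodes}}|P|$.

The Hahn–Banach theorem gives a measure $\tilde q$ on the nodes with $\|\tilde q\|\le2\|q\|$ and the same moments as $q$ through degree $M$. Choosing the one of least Euclidean norm makes it measurable. Inequality (S13) follows from (S18).

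Finally, expand $\phi_v(x-\xi)$ in $\xi$ to degree $M$, and use $\|\phi_v^{(r)}\|\le v^{-r/2}\sqrt{r!}$. The polynomial terms cancel, leaving
$$
\|(q-\tilde q)*\phi_v\|\le3\|q\|\left\{\frac{eT^2}{v(M+1)}\right\}^{(M+1)/2}\le3\|q\|\left(\frac C\Lambda\right)^{(M+1)/2}.
$$
For large $A$ this is at most $e^{-\Lambda^2}\|q\|$, which proves (S14). ∎
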